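# Double complier mediation effects with a continuous mediator

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an exposure and a mediator are both confounded with the outcome, it is natural to use one instrument for each. For a continuous mediator, existing point identification results rely on rank invariance or restrict how individual effects depend on compliance. We show that discreteness of compliance can replace these assumptions. First, if responses to the mediator's instrument fall into finitely many unknown types and response curves are analytic, double complier interventional effects are identified under arbitrary confounding. So are natural effects, in the absence of exposure–mediator interaction. Second, in the linear model with arbitrarily dependent individual coefficients, non-responders and $K$ responding types, $2K+1$ instrument levels are necessary and sufficient. The effects are then explicit functions of moments and can be estimated at the root-$n$ rate. Third, for an arbitrary compliance distribution in that model, we give a necessary and sufficient condition for identification and the exact worst-case width of the identified set. The only obstruction is a covariance between the individual total effect and the logarithm of compliance.

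## 1 Introduction

A trial that finds an effect usually raises the question of how the effect came about. In the Moving to Opportunity (MTO) experiment, for example, families in public housing were offered rental vouchers by lottery (Kling et al., 2007). One would like to know how much of the effect of moving on adolescent mental health passed through neighborhood poverty. Families chose both whether to move and where to live, so the exposure and the mediator are both open to unmeasured confounding.

Rudolph, Williams and Díaz (2021) addressed this with an instrument $A$ for the exposure $Z$ and a second, possibly related, instrument $L$ for the mediator $M$. They defined direct and indirect effects on the outcome $Y$ among *double compliers*, who respond to both instruments. Their decomposition assumes a binary mediator and that each person complies with both instruments or with neither. They had to dichotomize neighborhood poverty, and they list this among the costs of the second instrument.

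The difficulty with a continuous mediator is already present when each person's responses are linear. Suppose the exposure moves a person's mediator by $\beta$, and a unit of the mediator moves that person's outcome by $\gamma$. The average indirect effect is $E(\beta\gamma)$. One instrument speaks to $\beta$ and the other to $\gamma$, and the product of the two averages can have the wrong sign (Bullock et al., 2010; Glynn, 2012; see also Kim, 2022).

Earlier work takes one of three routes. The first assumes away the relevant covariances (e.g., Reardon and Raudenbush, 2013). The second assumes that the mediator is monotone in a scalar error, which then serves as a control variable (Imbens and Newey, 2009; Masten and Torgovitsky, 2016). Frölich and Huber (2017) identify complier natural effects in this way. That assumption fails as soon as someone who responds to $L$ overtakes someone who does not, and control variables generally do not survive a second dimension of first-stage heterogeneity (Kasy, 2011). The third route settles for bounds (Imai et al., 2013). For unrestricted random coefficients, Hoderlein et al. (2017) and Masten (2018) show that the coefficient of the instrumented variable has an identified distribution, but the coefficients jointly do not. Hoderlein et al. show that even the means of the other outcome coefficients are not identified, and they restore identification by an independence restriction. The direct effect is one of those coefficients.

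We show that this failure requires a *continuum* of responses to $L$. With finitely many latent compliance types, of the kind familiar from Angrist et al. (1996), the decomposition is identified, however the types depend on individual effects. We need neither rank invariance nor monotonicity for the mediator. In the linear model we also determine exactly how many instrument levels are needed, and exactly how much can be lost when compliance is not discrete. The starting point is the "joint first stage" of Rudolph et al., which is the interaction of the two instruments on the product $MZ$ (see also Blackwell, 2017). It belongs to a sequence of interactions, on the products $M^jZ$ and $M^jY$, that weight direct and indirect effects differently.

Section 2 gives the models. Section 3 defines the effects and states the three theorems. Section 4 constructs an estimator, Section 5 gives worked examples, and Section 6 concludes. Proofs are in the Supplementary Materials.

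## 2 Notation and structural causal models

### 2.1 Related instruments for $Z$ and $M$

We observe independent copies of $O=(W,A,Z,L,M,Y)$. Here $W$ contains baseline covariates, $A$ and $Z$ are binary, and $M$ and $Y$ are real. The range $\mathcal L$ of $L$ is a finite set or an open interval, coded so that $0\in\mathcal L$. The structural equations are
$$
\begin{gathered}
A=f_A(W,U_A),\qquad Z=f_Z(W,A,U),\qquad L=f_L(W,A,Z,U_L),\\
M=f_M(W,Z,L,U),\qquad Y=f_Y(W,Z,M,U).
\end{gathered}
$$
They encode the exclusion restrictions. The unmeasured $U$ has any dimension and confounds $Z$, $M$ and $Y$ jointly.

Write $Z_a$, $M_{z,l}$ and $Y_{z,m}$ for counterfactuals. Compliance with the two instruments is described by
$$
C_Z=Z_1-Z_0,\qquad H_z(l)=M_{z,l}-M_{z,0}.
$$
We call $H_z$ the *compliance curve*. The following assumptions hold throughout.

**A1** (Exchangeability of instruments). $U_A$, $U_L$ and $(W,U)$ are mutually independent.

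**A2** (Monotonicity for the exposure). $C_Z\ge0$.

**A3** (Positivity). Both values of $A$ have positive probability given $W$. Given $(W,A,Z)$, $L$ has positive mass or density throughout $\mathcal L$.

**A4** (Double compliers). $H_0\equiv0$ if and only if $H_1\equiv0$. The event $\mathcal D=\{C_Z=1,\ H_1\not\equiv0\}$ has positive probability.

### 2.2 Linear responses with unrestricted coefficients

Our sharp results concern the submodel
$$
M_{z,l}=\mu+\beta z+\pi l,\qquad Y_{z,m}=\alpha+\delta z+\gamma m. \tag{1}
$$
The six coefficients are bounded functions of $(W,U)$, with unknown bounds. They may depend on each other and on $(Z_0,Z_1)$ in any way. The compliance $\pi$ may be zero or negative, and $\mathcal D=\{C_Z=1,\pi\ne0\}$. A person's direct, indirect and total effects are
$$
\delta,\qquad \iota=\beta\gamma,\qquad \tau=\delta+\iota .
$$

### 2.3 General notation

Two structural models are *equivalent* if they give the same distribution of $O$. A quantity is *identified* if it agrees across equivalent models that satisfy the stated assumptions. For a function $F$ of $(Z,M,Y)$, let
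$$
\vartheta_F(a,l)=E\big[E\{E(F\mid W,A=a,Z,L=l)\mid W,A=a\}\big].
$$
For distinct levels $l_0,\dots,l_j$, the divided difference of a function $\varphi$ is
$$
\nabla^j\varphi=\sum_{i=0}^j\frac{\varphi(l_i)}{\prod_{k\le j,\,k\neq i}(l_i-l_k)}.
$$
If $\varphi$ is a polynomial of degree at most $j$, this is its coefficient of $l^j$.

## 3 Definition and identification of (in)direct effects

Fix a reference level $l^\circ\in\mathcal L$ and write $M_z=M_{z,l^\circ}$. The double complier *natural* effects are
$$
\psi_{DE}=E(Y_{1,M_0}-Y_{0,M_0}\mid\mathcal D),\qquad
\psi_{IE}=E(Y_{1,M_1}-Y_{1,M_0}\mid\mathcal D).
$$
Under (1) they equal $E(\delta\mid\mathcal D)$ and $E(\iota\mid\mathcal D)$.

The double complier *interventional* effects replace $M_z$ by an independent draw $G_z$ from its distribution given $\mathcal D$. Rudolph et al. instead draw from the population distribution given $W$, which is generally not identified when $Z$ and $M$ are confounded.

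All results also hold within strata of $W$, so compliance types may vary freely with measured covariates. These definitions hold $L$ fixed. To include the path $Z\to L\to M$, one averages within strata of $W$ over the distribution of $L$ under each exposure, when that distribution is known or identified.

### 3.1 Finitely many compliance types

With a binary mediator and instrument, there are automatically finitely many compliance types. Our first result keeps this property and drops the binary mediator.

**Theorem 1.** *Let $\mathcal L$ be an interval, and assume A1–A4 and the following.*

**A5** (Finitely many types). *For each $z$, $M_{z,0}$ is bounded and $H_z$ takes values in a finite set of real-analytic functions on $\mathcal L$. Neither the functions nor their number need be known.*

**A6** (Analytic outcome curves). *The curves $m\mapsto Y_{z,m}$ extend holomorphically to a common complex neighborhood of $\mathbb R$ and are uniformly bounded on its compact subsets.*

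*Then, for all $z$, $l$ and $m$, the distribution of $M_{z,l}$ given $\mathcal D$ is identified, and so are*
$$
E(Y_{z,M_{z,l}}\mid\mathcal D)\qquad\text{and}\qquad E(Y_{z,m}\mid\mathcal D).
$$
*Consequently the double complier interventional direct and indirect effects are identified. If $Y_{1,m}-Y_{0,m}$ does not depend on $m$, then $\psi_{DE}$ and $\psi_{IE}$ are identified as well.*

The effect of the exposure on the mediator may be continuously distributed and may reorder people arbitrarily. The outcome curves may vary in infinitely many dimensions. The proof is linear in $Y$, so A6 need only hold after averaging out an independent error. This covers binary outcomes with person-specific logistic curves and bounded coefficients.

With one type, the theorem reduces to a control variable argument. Its content is that several latent types with overlapping mediator distributions can be separated. The passage from controlled to natural effects under no interaction is due to Robins (2003).

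### 3.2 Finitely many instrument levels

Theorem 1 uses analytic continuation and does not supply a stable estimator. In model (1) there are finite formulas. Define the observed-data quantities
$$
\lambda_j=\nabla^j\{\vartheta_{M^jY}(1,\cdot)-\vartheta_{M^jY}(0,\cdot)\},\qquad
\kappa_j=\nabla^j\{\vartheta_{M^jZ}(1,\cdot)-\vartheta_{M^jZ}(0,\cdot)\},
$$
and let $\rho_j=\lambda_j/\kappa_j$. Then $\rho_0$ is the usual Wald ratio with $L$ held fixed. For the levels $0$ and $1$, $\kappa_1$ is the joint first stage.

**Lemma 1** (Higher-order Wald ratios). *Under A1–A4 and (1),*
$$
\kappa_j=E(C_Z\pi^j),\qquad \lambda_j=E\big[C_Z\pi^j\{\delta+(j+1)\iota\}\big].
$$
*Hence, for every polynomial $\omega(t)=\sum_j\omega_jt^j$ of degree less than the number of levels,*
$$
\sum_j\omega_j\lambda_j=E\big[C_Z\{\omega(\pi)\,\tau+\pi\omega'(\pi)\,\iota\}\big]. \tag{2}
$$

On a finite set, the values of $\omega$ and $\omega'$ can be chosen separately, so (2) separates $\tau$ from $\iota$. On an interval they cannot. The next two theorems show that no other feature of the data overcomes this limitation in general.

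**Theorem 2.** *Assume A1–A4 and the following.*

**A7** (At most $K$ responding types). *Among those with $C_Z=1$, $\pi$ takes at most $K$ non-zero values, which need not be known.*

*(a) In model (1), any $2K+1$ levels of $L$ identify the non-zero values $t_k$, their shares $p_k=P(C_Z=1,\pi=t_k)$, and the mean direct and indirect effects $\delta_k,\iota_k$ in each type. They are the unique solution, up to labeling, of*
$$
\kappa_j=\sum_kp_kt_k^j,\qquad
\lambda_j=\sum_kp_kt_k^j\{\delta_k+(j+1)\iota_k\},\qquad j=1,\dots,2K. \tag{3}
$$
*Thus $\psi_{DE}=\sum_kp_k\delta_k/\sum_kp_k$ and $\psi_{IE}=\sum_kp_k\iota_k/\sum_kp_k$ are identified.*

*(b) No design with at most $2K$ levels suffices. For any such design, any distinct non-zero $t_1,\dots,t_K$, and any positive probabilities on $\{0,t_1,\dots,t_K\}$, there are two equivalent models (1) with this distribution of $\pi$ that disagree on both $\psi_{DE}$ and $\psi_{IE}$.*

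*(c) Replace the outcome equation in (1) by a polynomial in $m$ of degree at most $d\ge1$, whose bounded random coefficients may all depend on $z$. Then any $(K+1)(d+1)$ levels identify $E(Y_{z,m}\mid\mathcal D)$ and the double complier interventional effects.*

The case $K=1$ is the closest analogue of the setting of Rudolph et al.: people either respond to $L$ by a common unknown amount or do not respond. Then $\rho_j=\psi_{DE}+(j+1)\psi_{IE}$ for $j\ge1$, so
$$
\psi_{IE}=\rho_2-\rho_1,\qquad \psi_{DE}=3\rho_1-2\rho_2. \tag{4}
$$
A three-level instrument identifies the decomposition, and a binary one does not. By Lemma 1, (4) also holds for any distribution of $\pi$ with $\kappa_1\ne0$, provided $\delta$ and $\iota$ are mean independent of $\pi$ given $\mathcal D$.

### 3.3 Arbitrary compliance

Let $\nu$ be the distribution of $\pi$ given $\mathcal D$. Call $s<t$ *linked* if $\nu$ dominates some positive multiple of Lebesgue measure on $[s,t]$. Linking partitions the line into intervals, and we call the non-degenerate ones *blocks*. A discrete or singular distribution has no blocks. A distribution with a continuous positive density on an interval has one.

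For bounded Borel weights $w_D$ and $w_I$, consider
$$
\psi_w=E\{w_D(\pi)\,\delta+w_I(\pi)\,\iota\mid\mathcal D\}.
$$
On each block $J$, fix $t_J\in J$ and put
$$
r(t)=w_D(t)-\int_{t_J}^t\frac{w_I(u)-w_D(u)}{u}\,du-k_J, \tag{5}
$$
where the constant $k_J$ makes zero a $\nu$-median of $r$ on $J$. Set $r=0$ outside the blocks.

**Theorem 3.** *Let $\mathcal L$ be an interval, possibly all of $\mathbb R$. Assume A1–A4, model (1), and the following.*

**A8** (Non-negligible response). *$|\pi|$ is bounded away from zero on $\mathcal D$.*

*(a) The distribution $\nu$ is identified, and so is $\psi_w-E\{r(\pi)\tau\mid\mathcal D\}$.*

*(b) Fix $\nu$ and $B>0$. Over all pairs of equivalent models with compliance distribution $\nu$ and $|\tau|\le B$, the supremum of the difference in $\psi_w$ is exactly*
$$
2B\int|r|\,d\nu .
$$

*In particular, $\psi_w$ is identified among models with compliance distribution $\nu$ if and only if $r=0$ $\nu$-almost everywhere.*

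**Corollary 1.** *Under the assumptions of Theorem 3, the following hold among models with compliance distribution $\nu$.*

*(i) The double complier total effect is always identified.*

*(ii) Each of $\psi_{DE}$ and $\psi_{IE}$ is identified if and only if $\nu$ has no blocks. For each, the supremum in Theorem 3(b) is*
$$
2B\sum_J\min_{k\in\mathbb R}\int_J\big|\log|t|-k\big|\,\nu(dt).
$$

*(iii) The quantity $\psi_{IE}+\operatorname{Cov}(\tau,\log|\pi|\mid\mathcal D)$ is always identified.*

*(iv) A weighted direct effect $E\{w(\pi)\delta\mid\mathcal D\}$ is identified if and only if $w(t)$ is proportional to $1/t$ on each block, $\nu$-almost everywhere.*

*(v) A weighted indirect effect $E\{w(\pi)\iota\mid\mathcal D\}$ is identified if and only if $w=0$ Lebesgue-almost everywhere on each block.*

By (iii), no assumption on $\operatorname{Cov}(\beta,\gamma)$ is needed. It is enough that the *total* effect be uncorrelated with log compliance, and that covariance can serve as a single sensitivity parameter.

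Part (iv) reverses a familiar pattern. Instrumental variable estimands usually weight people in proportion to their compliance. Within a block, the only compliance-weighted direct effect that is identified weights them in inverse proportion. Related weights arise in the special regressor method of Lewbel (2007).

## 4 Estimation

Consider Theorem 2(a) with exactly $K$ responding types and finite $\mathcal L$. Fix $F$, $a$ and $l$, and write
$$
\begin{aligned}
g&=P(A=a\mid W), & e&=P(L=l\mid W,A=a,Z),\\
Q&=E(F\mid W,A=a,Z,L=l), & \bar Q&=E(Q\mid W,A=a).
\end{aligned}
$$
The uncentered nonparametric influence function of $\vartheta_F(a,l)$ is that of a two-stage intervention (Bang and Robins, 2005):
$$
D_{F,a,l}=\frac{1\{A=a,L=l\}}{g\,e}(F-Q)+\frac{1\{A=a\}}{g}(Q-\bar Q)+\bar Q .
$$
The estimator is computed as follows.

1. For $F=M^jZ$ and $F=M^jY$, $1\le j\le2K$, estimate the nuisance functions by cross-fitting over a fixed number of folds (Chernozhukov et al., 2018).
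2. Apply the contrasts that define $\kappa_j$ and $\lambda_j$ to the fitted values of $D_{F,a,l}$. This gives one vector per person. Let $(\hat\kappa,\hat\lambda)$ be their mean and $\hat\Sigma$ their sample covariance.
3. With $q_K=1$, solve $\sum_{j=0}^Kq_j\hat\kappa_{i+j}=0$ for $i=1,\dots,K$. Take the roots of $\sum_jq_jt^j$ as the $\hat t_k$. This is Prony's method (see Lindsay, 1989).
4. Solve the first $K$ equations for $\kappa$ in (3) to obtain $\hat p_k$. Then solve the $2K$ equations for $\lambda$ to obtain $\hat\delta_k$ and $\hat\iota_k$, and average over types.

For $K=1$ one can instead substitute directly into (4). Let $\Psi$ denote the map used from $(\kappa,\lambda)$ to $\psi=(\psi_{DE},\psi_{IE})$.

**Lemma 2** (Asymptotic normality). *Suppose $g$, $e$ and their estimates are bounded away from zero, and all nuisance estimates are bounded and consistent in $L_2$. Here functions of $Z$ are evaluated given $A=a$. Suppose also that*
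$$
\|\hat e-e\|\,\|\hat Q-Q\|+\|\hat g-g\|\,\|\hat{\bar Q}-\bar Q\|=o_P(n^{-1/2})
$$
*for every $(F,a,l)$ used. Then $\sqrt n(\hat\psi-\psi)$ is asymptotically normal with mean zero. Its covariance is consistently estimated by $\dot\Psi\hat\Sigma\dot\Psi^\top$, with the Jacobian $\dot\Psi$ evaluated at $(\hat\kappa,\hat\lambda)$.*

The product condition holds automatically when both instruments are randomized with known probabilities. We do not claim efficiency within model (1).

## 5 Illustration

Suppose everyone complies with $A$, the instruments are independent, $L\in\{0,1,2\}$, and $\mu=\alpha=\delta=0$. Half the population has $(\beta,\gamma)=(2,-1)$ and half has $(\beta,\gamma)=(0,3)$. Independently, half has $\pi=1$ and half has $\pi=0$. Then $\psi_{DE}=0$ and $\psi_{IE}=-1$.

The Wald ratios for the effect of $Z$ on $M$ and of $M$ on $Y$ both equal $1$. Two-stage least squares therefore reports an indirect effect of $+1$ and a direct effect of $-2$. In contrast,
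$$
\kappa_1=\kappa_2=\tfrac12,\qquad\lambda_1=-1,\qquad\lambda_2=-\tfrac32 .
$$
So $\rho_1=-2$ and $\rho_2=-3$, and (4) returns the true effects.

Now suppose instead that $L$ is continuous and that $\log\pi$ is uniform among double compliers, with the strongest response $\Gamma$ times the weakest. Corollary 1 gives a worst-case width of $(B/2)\log\Gamma$. This is about $0.20B$ for $\Gamma=1.5$, and it tends to zero as the block shrinks to a point.

## 6 Conclusion

Two instruments can identify the decomposition of an effect through a continuous mediator under arbitrary confounding and arbitrary dependence among individual effects. In the linear model, whether they do is governed by the distribution of compliance, which is itself identified. For an experiment like MTO, the design lesson is that an encouragement aimed at the mediator should have at least three levels if some people will ignore it.

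The results restrict individual response curves, so they complement the outcome-nonrestrictive theory of Goff (2024). Natural effects need the no-interaction assumption, whereas interventional effects do not. The width in Theorem 3 is a worst case given $\nu$, and the identified set for a particular data distribution can be shorter. Finally, Lemma 2 is a pointwise result, and its variance can be large when types are rare, numerous or close together.

---

# Supplementary Materials

## S1 Identification proofs

Throughout, $\Delta$ denotes the difference of a quantity between two equivalent models.

### S1.1 Reduction to compliers, and proof of Lemma 1

By A1, $A\perp U\mid W$ and $L\perp U\mid(W,A,Z)$. With A3, this gives
$$
\vartheta_F(a,l)=E\,F\big(Z_a,M_{Z_a,l},Y_{Z_a,M_{Z_a,l}}\big).
$$
When $\mathcal L$ is an interval, this identifies the right side for almost every $l$, and by continuity for every $l$ if $F$ is continuous.

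By A2, $1\{Z_1=z\}-1\{Z_0=z\}=(2z-1)C_Z$. As in Abadie (2003), take $F=1\{Z=z\}\varphi(M)$ and $F=1\{Z=z\}\varphi(M)Y$ with $\varphi$ continuous. Differencing over $a$ identifies the measures
$$
S\mapsto E[C_Z1\{M_{z,l}\in S\}],\qquad S\mapsto E[C_Z1\{M_{z,l}\in S\}Y_{z,M_{z,l}}]. \tag{6}
$$

Now assume (1), and put $y=\alpha+\gamma\mu$ and $c=\pi\gamma$. Then $Y_{z,M_{z,l}}=y+\tau z+cl$, so
$$
\vartheta_{M^jY}(1,l)-\vartheta_{M^jY}(0,l)
=E\big[C_Z\{(\mu+\beta+\pi l)^j(y+\tau+cl)-(\mu+\pi l)^j(y+cl)\}\big].
$$
The terms in $l^{j+1}$ cancel. The coefficient of $l^j$ inside the braces is
$$
\pi^j\tau+j\pi^{j-1}\beta c=\pi^j(\tau+j\iota).
$$
Likewise, $\vartheta_{M^jZ}(1,l)-\vartheta_{M^jZ}(0,l)=E\{C_Z(\mu+\beta+\pi l)^j\}$, whose coefficient of $l^j$ is $E(C_Z\pi^j)$. Summing against $\omega_j$ gives (2). ∎

### S1.2 Proof of Theorem 1

Fix $z$ and two equivalent models, and write $\mu=M_{z,0}$. Let $h_0\equiv0,h_1,\dots,h_N$ be distinct curves that include every value of $H_z$ in either model. For real $u$, define signed measures
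$$
\sigma_{k,u}(S)=\Delta E\big[C_Z1\{H_z=h_k\}1\{\mu\in S\}Y_{z,\mu+u}\big].
$$
They have a common compact support. By A6, $u\mapsto\sigma_{k,u}(S)$ is real-analytic on $\mathbb R$ for every Borel set $S$. By (6),
$$
\sum_k\sigma_{k,h_k(l)}\big(S-h_k(l)\big)=0\qquad\text{for all }S\text{ and }l. \tag{7}
$$

Let $S_0$ be the support of $\sigma_{0,0}$. For $k\ge1$, let $S_k$ be the closure of the union over $u$ of the supports of $\sigma_{k,u}$. We claim that all these sets are empty.

Suppose not, and let $b_k=\max S_k$ for each non-empty $S_k$. The analytic functions $b_k+h_k$ are pairwise distinct, because the $h_k$ are distinct and vanish at zero. Hence there are an index $k$, a number $\eta>0$ and an open interval $\mathcal L'\subset\mathcal L$ on which $b_k+h_k$ exceeds all the others by at least $\eta$.

Take $S\subset(b_k-\eta,\infty)$ and $l\in\mathcal L'$, and apply (7) to $S+h_k(l)$. Every term but the $k$th vanishes, so $\sigma_{k,h_k(l)}(S)=0$. If $k=0$, this contradicts the definition of $b_0$. If $k\ge1$, then $h_k$ is analytic and non-constant, so $h_k(\mathcal L')$ contains an interval. Analyticity in $u$ gives $\sigma_{k,u}(S)=0$ for all $u$, contradicting the definition of $b_k$. This proves the claim.

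Thus $\sigma_{k,u}=0$ for all $k\ge1$ and all $u$. The same argument with $Y$ replaced by $1$ identifies $P(\mathcal D)$ and the distribution of $(\mu,H_z)$ on $\mathcal D$, and hence that of $M_{z,l}$. Summing $\sigma_{k,h_k(l)}(\mathbb R)=0$ over $k\ge1$ identifies $E(Y_{z,M_{z,l}}\mid\mathcal D)$.

For continuous, compactly supported $\varphi$, Fubini's theorem gives
$$
0=\sum_{k\ge1}\iint\varphi(v+u)\,\sigma_{k,u}(dv)\,du=\int\varphi(m)\,\Delta E(1_{\mathcal D}Y_{z,m})\,dm .
$$
By continuity in $m$, $E(Y_{z,m}\mid\mathcal D)$ is identified.

Integrating this curve against the distribution of $M_{z'}$ given $\mathcal D$ yields $E(Y_{z,G_{z'}}\mid\mathcal D)$. Under no interaction, $\psi_{DE}=E(Y_{1,m}-Y_{0,m}\mid\mathcal D)$, and $\psi_{IE}$ is the total effect minus $\psi_{DE}$. ∎

### S1.3 Proof of Theorem 2(a) and (c)

The numbers $\kappa_1,\dots,\kappa_{2K}$ are the moments of orders $0,\dots,2K-1$ of the signed measure with mass $p_kt_k$ at $t_k$. The difference of two such measures has at most $2K$ atoms. By the Vandermonde determinant, it is zero if these moments agree. So the $t_k$ and $p_k$ are identified.

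*Part (a).* If $\omega$ has degree at most $2K$ and $\omega(0)=0$, then (3) gives
$$
\sum_{j=1}^{2K}\omega_j\lambda_j=\sum_kp_k\{\omega(t_k)(\delta_k+\iota_k)+t_k\omega'(t_k)\iota_k\}.
$$
By Hermite interpolation, all the values $\omega(t_k)$ and $\omega'(t_k)$ can be prescribed freely. This determines each $\delta_k$ and $\iota_k$.

*Part (c).* There are at least $2K+1$ levels, so the $t_k$ and $p_k$ are identified as above. Fix $z$ and $m$, and write
$$
M_{z,l}-m=v+\pi l,\qquad Y_{z,M_{z,l}}=\sum_{i\le d}y_il^i .
$$
Choose $\omega$ of degree at most $K(d+1)$ with
$$
\omega(0)=0,\qquad \omega^{(i)}(t_k)/i!=(-1/t_k)^i\quad\text{for all }k\text{ and }0\le i\le d .
$$
Let $X_j$ be the coefficient of $l^j$ in $(M_{z,l}-m)^jY_{z,M_{z,l}}$. Then $X_j=\sum_iy_i\binom jiv^i\pi^{j-i}$, so
$$
\sum_j\omega_jX_j=\sum_{i\le d}y_iv^i\,\omega^{(i)}(\pi)/i! .
$$
If $\pi=t_k$, this equals $\sum_iy_i(-v/\pi)^i=Y_{z,m}$. If $\pi=0$, then $y_i=0$ for $i\ge1$, and the sum is $y_0\omega(0)=0$. Therefore
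$$
E(1_{\mathcal D}Y_{z,m})=\sum_j\omega_jE(C_ZX_j).
$$
Each $E(C_ZX_j)$ is a coefficient of a polynomial in $l$ of degree at most $K(d+1)+d$. By (6), that polynomial is known at $(K+1)(d+1)$ points, so it is identified.

The interventional effects additionally require the first $d$ moments of $M_z$ given $\mathcal D$. The polynomials $l\mapsto E(C_ZM_{z,l}^j)$ with $j\le K+d$ give all complier moments of $(M_{z,0},\pi)$ of total degree at most $K+d$. These suffice, because $1\{\pi\ne0\}=1-\prod_k(1-\pi/t_k)$ among compliers. ∎

### S1.4 Proof of Theorem 2(b)

Here and in the lower bound of Theorem 3, take $W$ constant, $Z=A$, independent instruments, and $\mu=\alpha=0$. A model is then specified by a compactly supported distribution of $(\pi,\beta,\tau,c)$ in which $c=0$ when $\pi=0$, and $|\pi|$ is otherwise bounded away from zero. We set $\gamma=c/\pi$, with $\gamma=0$ if $\pi=0$, and $\delta=\tau-\beta\gamma$. Two such models are equivalent if, for every $l\in\mathcal L$, they give the same distributions of
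$$
(\pi l,\ cl)\qquad\text{and}\qquad(\beta+\pi l,\ \tau+cl). \tag{8}
$$

*Step 1: a relation among exponentials.* It suffices to treat exactly $2K$ levels $l_0,\dots,l_{2K-1}$. Put $t_0=0$. For $0\le j<2K$, define
$$
e_j(s,t)=t^j\int_{\Sigma_j}\exp\Big(st\sum_{i=0}^j\theta_il_i\Big)\,d\theta ,
$$
where $\Sigma_j$ is the probability simplex, with volume $1/j!$. By the Hermite–Genocchi formula (de Boor, 2005), $s^je_j(s,t)$ is the divided difference of $l\mapsto e^{stl}$ at $l_0,\dots,l_j$. By Newton's interpolation formula, each function $t\mapsto e^{stl_i}$ lies in the span of the $e_j(s,\cdot)$.

For a function $\omega$, let
$$
V(\omega)=\big(\omega(0),\omega(t_1),\omega'(t_1),\dots,\omega(t_K),\omega'(t_K)\big)^\top .
$$
Define $u_k(s)$ and $v_k(s)$, with $v_0=0$, by expanding along the first column:
$$
\Lambda_s(\omega)=\det\big[V(\omega),V(e_0(s,\cdot)),\dots,V(e_{2K-1}(s,\cdot))\big]
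=\sum_{k=0}^K\{u_k(s)\omega(t_k)+v_k(s)\omega'(t_k)\}.
$$
Taking $\omega(t)=e^{stl}$ gives
$$
\sum_{k=0}^K\{u_k(s)+s\,l\,v_k(s)\}e^{st_kl}=0\qquad(l\in\mathcal L). \tag{9}
$$
As functions of $s$, both $e_j$ and $\partial_te_j$ are Laplace transforms of real, compactly supported Schwartz distributions. This property is preserved by sums and products, so it holds for $u_k$ and $v_k$.

Since $e_j(0,t)=t^j/j!$, the functional $\Lambda_0$ vanishes on polynomials of degree below $2K$. By uniqueness of Hermite interpolation, it does not vanish on $t^{2K}$. Rescale $\Lambda_s$ by a constant so that $\Lambda_0(t^{2K})=1$. Let $q(t)=\prod_{k\ge1}(t-t_k)$. Applying $\Lambda_0$ to $1$, to $q^2$ and to $tq^2/(t-t_k)$ gives
$$
\sum_{k=0}^Ku_k(0)=0,\qquad u_0(0)=\frac1{q(0)^2},\qquad v_k(0)=\frac1{t_k\,q'(t_k)^2}. \tag{10}
$$

*Step 2: a perturbation that leaves the data unchanged.* Let $\chi$ be the Laplace transform of a smooth, compactly supported probability density. Put
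$$
R(x,y)=1-\prod_i\{1-\chi(y-l_ix)\}.
$$
Then $R(x,lx)=1$ for every $l\in\mathcal L$. Define signed measures $\sigma_k$ through their transforms $\hat\sigma_k(s,x,y)=\int e^{s\beta+x\tau+yc}\,d\sigma_k$:
$$
\begin{aligned}
\hat\sigma_0&=\chi(s)\chi(x)\,x\,u_0(s),\\
\hat\sigma_k&=\chi(s)\chi(x)R(x,y)\{x\,u_k(s)+s\,y\,v_k(s)\}\qquad(k\ge1).
\end{aligned}
$$
These are finite measures with compact support. Indeed, $\sigma_0$ has a smooth density on the plane $c=0$. For $k\ge1$, every term in the expansion of $R$ contains a factor $\chi(y-l_ix)$. Together with $\chi(s)\chi(x)$, that factor smooths in three independent directions.

Let $\sigma$ equal $\sigma_k$ on the slice $\pi=t_k$. Since $\hat\sigma_k(0,0,y)=0$, the $(\pi,c)$-marginal of $\sigma$ is zero. For $l\in\mathcal L$, the image of $\sigma$ under the second map in (8) has transform
$$
\sum_ke^{st_kl}\hat\sigma_k(s,x,lx),
$$
which vanishes by (9).

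Choose a compactly supported probability measure $P^0$ that has the prescribed distribution of $\pi$, has $c=0$ when $\pi=0$, and satisfies $P^0\ge\varepsilon|\sigma|$ for some $\varepsilon>0$. This is possible because every slice has positive probability. Then $P^0$ and $P^0+\varepsilon\sigma$ are equivalent models.

*Step 3: the effects differ.* Differentiating the transforms at the origin gives $\int\tau\,d\sigma_k=u_k(0)$ and $\int\beta c\,d\sigma_k=v_k(0)$. Since $\iota=\beta c/\pi$, (10) yields
$$
\int_{\pi\ne0}\iota\,d\sigma=\sum_{k\ge1}\frac1{t_k^2q'(t_k)^2}>0,\qquad
\int_{\pi\ne0}\delta\,d\sigma=-\frac1{q(0)^2}-\sum_{k\ge1}\frac1{t_k^2q'(t_k)^2}<0 .
$$
The two models therefore disagree on both effects. ∎

### S1.5 Proof of Theorem 3

*Part (a).* The moments $\kappa_j$ determine the compactly supported measure $P(C_Z=1,\pi\in\cdot)$. Hence they determine $P(\mathcal D)$ and $\nu$.

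For two equivalent models, define
$$
T(S)=\Delta E(\tau1\{\pi\in S\}\mid\mathcal D),\qquad
N(S)=\Delta E(\pi\iota1\{\pi\in S\}\mid\mathcal D).
$$
By (2), for every polynomial $\omega$ with $\omega(0)=0$,
$$
\int\omega\,dT+\int\omega'\,dN=0. \tag{11}
$$
The support of $\nu$ is compact and excludes zero. Any $C^1$ function can therefore be modified near zero to vanish there, and then approximated in $C^1$ by such polynomials. So (11) holds for all $C^1$ functions.

Taking $\omega=1$ gives $T(\mathbb R)=0$. Let $f(t)=T((-\infty,t])$. Integration by parts in (11) gives $N(dt)=f(t)\,dt$. Since $\pi\iota$ is bounded in both models, there is a constant $C$ with
$$
|f(t)|\,dt\le C\,\nu(dt). \tag{12}
$$

The function $f$ is right-continuous with left limits. By (12), if $f(t)\ne0$, then $t$ is linked to a point on its right. If $f(t-)\ne0$, then $t$ is linked to a point on its left. So $f$ vanishes outside the blocks. For a block $J$ with endpoints $b_-<b_+$, maximality of $J$ also gives:

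- $f(b_--)=0$ if $b_-\in J$, and $f(b_-)=0$ otherwise;
- $f(b_+)=0$ if $b_+\in J$, and $f(b_+-)=0$ otherwise.

In every case, the distributional derivative of $f1_J$ is the restriction of $T$ to $J$. In particular, $T(J)=0$. There are countably many blocks and $f=\sum_Jf1_J$ in $L_1$, so $T$ is concentrated on their union.

Now $\psi_w=E\{w_D\tau+(w_I-w_D)\iota\mid\mathcal D\}$. Integrating by parts on each block gives
$$
\Delta\psi_w=\sum_J\Big\{\int_Jw_D\,dT+\int_J\frac{w_I(t)-w_D(t)}{t}f(t)\,dt\Big\}=\int r\,dT. \tag{13}
$$
The sums converge because $r$ is bounded and $T$ is finite. This proves (a).

*Part (b), upper bound.* If $|\tau|\le B$ in both models, then $|T|\le2B\nu$. By (13), $|\Delta\psi_w|\le2B\int|r|\,d\nu$.

*Part (b), lower bound.* We use the setting of S1.4. The operator
$$
\square=\partial_\beta\partial_c-\partial_\pi\partial_\tau
$$
annihilates $F(\beta+\pi l,\tau+cl)$ and $F(\pi l,cl)$ for every smooth $F$ and every real $l$. It is the ultrahyperbolic operator of John (1938), and it expresses the obstruction behind the non-identification results of Hoderlein et al. (2017) and Masten (2018). Two models are therefore equivalent if they differ by $\square$ applied to a compactly supported function.

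Take finitely many non-degenerate compact intervals $I_1,\dots,I_p$ in distinct blocks, and fix $\varepsilon\in(0,1)$. Let $k$ be a Borel function that vanishes off these intervals and satisfies
$$
|k|\le1-\varepsilon,\qquad\int_{I_i}k\,d\nu=0\quad\text{for each }i .
$$
Then $f_0(t)=\int_{(-\infty,t]}k\,d\nu$ is bounded and vanishes off the intervals.

Let $h(\beta,c)$ be a smooth, compactly supported probability density, and let $\mathsf e_x$ denote a unit mass at $x$. Then $\square\{f_0(\pi)1(|\tau|\le B)h(\beta,c)\}=\sigma_1+\sigma_2$, where
$$
\begin{aligned}
\sigma_1&=k(\pi)\,\nu(d\pi)\,(\mathsf e_B-\mathsf e_{-B})(d\tau)\,h\,d\beta\,dc,\\
\sigma_2&=f_0(\pi)\,1(|\tau|\le B)\,\partial_\beta\partial_ch\;d\pi\,d\tau\,d\beta\,dc .
\end{aligned}
$$

The positive and negative parts of $\sigma_1$ both have $\pi$-marginal $|k|\nu$. Since $\partial_\beta\partial_ch$ integrates to zero, those of $\sigma_2$ both have $\pi$-marginal
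$$
B\,\|\partial_\beta\partial_ch\|_1\,|f_0(\pi)|\,d\pi .
$$
Dilating $h$ makes $\|\partial_\beta\partial_ch\|_1$ arbitrarily small. On the chosen intervals, $\nu$ dominates a positive multiple of Lebesgue measure. So we may arrange that the last marginal is at most $\varepsilon\nu$.

The positive measures $\sigma_1^++\sigma_2^+$ and $\sigma_1^-+\sigma_2^-$ then have a common $\pi$-marginal that is at most $\nu$. Add to each the missing part of $\nu$, placed at $\beta=\tau=c=0$. This gives two equivalent models with compliance distribution $\nu$ and $|\tau|\le B$. For this pair $T=2Bk\nu$, so (13) gives
$$
\Delta\psi_w=2B\int rk\,d\nu .
$$

On $I_i$, take $k=(1-\varepsilon)\operatorname{sign}(r-m_i)$, where $m_i$ is a $\nu$-median of $r$ on $I_i$. On the set $\{r=m_i\}$, give the sign the value in $[-1,1]$ that makes $\int_{I_i}k\,d\nu=0$. Then
$$
\Delta\psi_w=2B(1-\varepsilon)\sum_i\min_m\int_{I_i}|r-m|\,d\nu .
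$$
Let the intervals exhaust the blocks, and let $\varepsilon\to0$. Since $r$ is bounded and has median zero on every block, the limit is $2B\int|r|\,d\nu$. ∎

### S1.6 Proof of Corollary 1

(i) For $w_D=w_I=1$, (5) gives $r=0$.

(ii) For $(w_D,w_I)=(1,0)$ or $(0,1)$, $r$ equals $\pm\log|t|$ plus a constant on each block. This function is not $\nu$-almost everywhere constant on any block.

(iii) Apply (11) with $\omega(t)=\log|t|$ on a neighborhood of the support of $\nu$. This shows that $E(\iota+\tau\log|\pi|\mid\mathcal D)$ is identified. Subtract the identified product $E(\tau\mid\mathcal D)\int\log|t|\,\nu(dt)$.

(iv) Take $w_D=w$ and $w_I=0$. If $r=0$ $\nu$-almost everywhere on $J$, then $w$ agrees $\nu$-almost everywhere with
$$
\tilde w(t)=k_J-\int_{t_J}^t\frac{w(u)}u\,du .
$$
On a block, $\nu$-null sets are Lebesgue-null. So $\tilde w'=-\tilde w/t$ almost everywhere, and $t\tilde w(t)$ is constant on $J$. The converse follows by substitution in (5).

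(v) Take $w_D=0$ and $w_I=w$. Then $r$ is absolutely continuous on each block, with derivative $-w(t)/t$. It vanishes $\nu$-almost everywhere there exactly when $w=0$ Lebesgue-almost everywhere. ∎

## S2 Proof of Lemma 2

Condition on the training folds. Iterated expectations give
$$
E\hat D_{F,a,l}-\vartheta_F(a,l)
=E\Big[\frac{1\{A=a\}}{\hat g}\Big(\frac e{\hat e}-1\Big)(Q-\hat Q)\Big]
+E\Big[\Big(\frac g{\hat g}-1\Big)(\bar Q-\hat{\bar Q})\Big].
$$
By the Cauchy–Schwarz inequality, this is $o_P(n^{-1/2})$. Also $\|\hat D_{F,a,l}-D_{F,a,l}\|\to0$ in probability. Chebyshev's inequality within each fold then shows that the centered sample mean of $\hat D_{F,a,l}-D_{F,a,l}$ is $o_P(n^{-1/2})$. Thus $(\hat\kappa,\hat\lambda)$ is asymptotically linear, and $\hat\Sigma$ is consistent for the covariance of its influence function.

The matrix in Step 3 is $(\kappa_{i+j})_{1\le i\le K,\,0\le j<K}$. It factors as $X^\top\operatorname{diag}(p_kt_k)X$ with $X$ a nonsingular Vandermonde matrix, so it is invertible. The resulting polynomial is $\prod_k(t-t_k)$, whose simple real roots depend smoothly on its coefficients. The linear systems in Step 4 are nonsingular by S1.3. Hence $\Psi$ is smooth near the true moments, as is the map (4) when $K=1$. The delta method completes the proof. ∎
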